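# Probably Approximately Correct Learning under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned models are often required to keep their output in a prescribed convex set on almost every input. For non-convex models, existing a priori guarantees assume that constraint violations converge uniformly, or they rely on slack. We determine what is possible without these assumptions. A class of $\mathbb R^k$-valued functions is learnable under all quasiconvex losses and constraints, whether average, pointwise, or adversarial, if and only if its VC dimension $d$ is finite. The learner must in general leave the class: proper learning succeeds for all VC classes exactly when the constraint sets are polyhedra with boundedly many facets. In particular, constrained empirical risk minimization can fail for a pointwise bound on the squared error. Our learner instead projects its prediction onto a depth region of a bagged ensemble. For Lipschitz average losses it uses $\tilde O(d/\epsilon^2)$ samples per average constraint and $\tilde O(dk/\epsilon)$ per pointwise constraint, and both rates are optimal up to logarithms. Finally, we show that the characterization fails for non-convex constraints and for convex constraints that couple two arbitrary inputs.

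## 1 Introduction

Constrained learning minimizes one risk while holding others below prescribed levels. Some requirements are averages, such as a bound on the error over a subgroup. Others are pointwise: on almost every input, an action must be admissible or a loss must stay within tolerance. Chamon and Ribeiro [1] introduced probably approximately correct constrained (PACC) learning to cover both kinds. Their thesis is that any learnable class remains learnable under constraints, by solving the empirical constrained problem.

For binary classifiers, this thesis rests on the fact that every bounded loss of a VC class converges uniformly. The models used in applications output vectors, and then a simple class can violate a simple constraint in arbitrarily complicated patterns. Later work therefore places its complexity assumption on the losses composed with the class, including the indicator of violation [2, 3]. This leaves the original question open. Which property of the class alone makes it learnable under constraints, by which learner, and at what cost?

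We answer this question for constraints that are convex in the output of the model, without assuming that the class is convex. We first show that a proper learner, i.e., one that returns a member of the class, can fail as soon as the constraint sets are not polyhedra of bounded complexity (Theorem 1). We then show that improper learners restore the thesis, and that finite VC dimension is necessary and sufficient (Theorem 2). No continuity, constraint qualification, or uniform convergence of the losses is needed, and the resulting predictor is deterministic. Next, we determine the cost of a pointwise constraint up to logarithms. It is the classical $d/\epsilon$ multiplied by the output dimension (Theorems 3 and 4). Last, we show that convexity and the restriction to one input at a time cannot be dropped (Theorem 5).

## 2 Related work

Theorem 1 of [1] states that PAC and PACC learnability are equivalent for bounded losses. Its proof uses uniform convergence of $g(\phi(x),y)$ for every bounded $g$. Our Theorem 1 shows that, for vector-valued classes, both this step and the equivalence for proper learners can fail. The guarantees in [2] use the VC dimension of the loss class. Those in [3] assume uniform convergence of the violation indicator and target a stronger, two-sided notion of optimality, whereas we keep the one-sided notion of [1]. Distribution-dependent guarantees for rich classes appear in [4], and unconstrained multi-output learning is characterized for several standard families of losses in [5].

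Sampled pointwise constraints are also the subject of the scenario approach. For programs that are convex in $p$ decision variables, $O(p/\epsilon)$ samples suffice regardless of how the constraints depend on the uncertainty [6, 7]. For non-convex programs, the standard guarantees either bound the VC dimension of the constraints [8] or hold a posteriori [9]. Our bounds hold a priori for non-convex decision rules and still allow arbitrary dependence on the uncertainty.

The closest techniques come from adversarially robust binary classification. Montasser, Hanneke, and Srebro [10] showed that VC classes are robustly learnable, but only improperly, and we borrow their device of hiding an index in random subsets. Montasser [11] obtained sample complexity linear in $d$ by bagging; see also [12], and [13] for scalar regression. Lemma 2 below is a version for convex sets of the leave-one-out bound of [11]. As in that work, we pass to high probability using the martingale method of [14]. The compression argument follows [15, 16]. Depth regions are classical [17], and Radon points have been used to aggregate linear models [18]. Our contribution is to regard a convex set as an adversary that picks a supporting halfspace, to defeat that adversary while preserving all the other risks, and to identify the limits of doing so.

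## 3 Constrained Learning

Let $\mathcal H$ be a class of functions $\phi:\mathcal X\to\mathbb R^k$ and let $\mathfrak D_0,\dots,\mathfrak D_{m+q}$ be unknown distributions of pairs $(x,y)$. Given losses $\ell_i$ and levels $c_i$, write

$$L_i(\phi)=\mathbb E_{\mathfrak D_i}\,\ell_i(\phi(x),y),\qquad V_j(\phi)=\Pr_{\mathfrak D_j}\big[\ell_j(\phi(x),y)>c_j\big].$$

The constrained statistical learning problem of [1] is

$$
\begin{aligned}
P^\star=\inf_{\phi\in\mathcal H}\quad& L_0(\phi)\\
\text{subject to}\quad& L_i(\phi)\le c_i,&& i=1,\dots,m,\\
& V_j(\phi)=0,&& j=m+1,\dots,m+q.
\end{aligned}\tag{P-CSL}
$$

The average losses $\ell_0,\dots,\ell_m$ take values in $[0,1]$. A loss is *quasiconvex* if all its sublevel sets $\{u:\ell(u,y)\le t\}$ are convex. This includes convex losses and the multiclass 0/1 loss of a score vector, with ties broken in a fixed order. Two families of applications illustrate the scope.

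**Safe and invariant outputs.** A controller may have to choose its action in a convex set $K_y$ determined by a disturbance $y$. Per-sample bounds on the squared error or the cross-entropy have the same form. So does the fairness constraint $D_{\rm KL}(\phi(x)\,\|\,\phi(\rho(x)))\le c$ of [1] when $\rho$ is a known involution, such as flipping a binary attribute. It suffices to treat the orbit $\{x,\rho(x)\}$ as one input with output in $\mathbb R^{2k}$ and apply our results to this stacked class.

**Robust learning.** Given arbitrary perturbation sets $\mathcal U(x)\subseteq\mathcal X$, the *worst-case version* of a loss is $\sup_{x'\in\mathcal U(x)}\ell(\phi(x'),y)$. Using it in a constraint expresses the trade-off between nominal and adversarial performance.

Throughout, $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\hat L_i$ is the empirical version of $L_i$. As is customary, we assume measurability of the functions and events involved. This is automatic for countably supported distributions, which are the only ones used in our negative results.

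## 4 PACC Learning under Convex Constraints

### 4.1 From Proper to Improper Learners

**Definition 1 (PACC learnability).** A function $f:\mathcal X\to\mathbb R^k$ is an *$\epsilon$-solution* of (P-CSL) if

$$L_0(f)\le P^\star+\epsilon,\qquad L_i(f)\le c_i+\epsilon\quad(1\le i\le m),\qquad V_j(f)\le\epsilon\quad(j>m).$$

The class $\mathcal H$ is *PACC learnable* for given losses if, for all $\epsilon,\delta\in(0,1)$, there are sample sizes $N_i$ and a learner with the following property. For all distributions that make (P-CSL) feasible, given $N_i$ independent samples from each $\mathfrak D_i$, the learner returns an $\epsilon$-solution with probability at least $1-\delta$. The learner is *proper* if it always returns a member of $\mathcal H$. PAC learnability is the case $m=q=0$.

With a proper learner, this is the definition in [1]. We measure complexity by a quantity that does not involve the losses.

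**Definition 2 (VC dimension).** The VC dimension $d$ of $\mathcal H$ is the largest $n$ for which there are inputs $x_1,\dots,x_n$, not necessarily distinct, and closed halfspaces $P_1,\dots,P_n\subset\mathbb R^k$ such that $(\mathbb I[h(x_i)\in P_i])_{i\le n}$ takes all $2^n$ values as $h$ ranges over $\mathcal H$.

This is the usual VC dimension for binary classes and the pseudo-dimension for $k=1$. For ReLU networks it is polynomial in the size of the network [19]. We assume $d\ge1$, since otherwise $\mathcal H$ has a single member.

**Theorem 1.** *Let $\{K_y\}$ be a family of non-empty closed convex subsets of $\mathbb R^k$. Consider (P-CSL) with zero objective and the single pointwise constraint $\phi(x)\in K_y$. Every class of finite VC dimension is properly PACC learnable if and only if there is a finite $w$ such that each $K_y$ is an intersection of at most $w$ halfspaces.*

*Proof.* See Appendix A. ∎

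The condition fails for the constraint $\|\phi(x)-y\|^2\le1$ in the plane. The class constructed in the proof is then bounded, so empirical risk minimization learns it for every bounded Lipschitz loss (Lemma 3). Nevertheless, no proper learner can meet the constraint, whatever the sample size. This includes the empirical constrained problem and any Lagrangian method that returns a single model from the class.

### 4.2 Finite VC Dimension Characterizes PACC Learning

Improper learners do not face this obstacle. We prove this under a condition weaker than quasiconvexity.

**Assumption 1.** For some $J\ge1$, each loss either has sublevel sets that are unions of at most $J$ convex sets or is the worst-case version of a quasiconvex loss.

For the converse, a single convex Lipschitz constraint suffices. Let $K_y$, $y\in\mathbb N$, enumerate the non-empty polytopes with rational vertices, and consider

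$$\operatorname{dist}(\phi(x),K_y)\le0\quad\text{almost everywhere}.\tag{1}$$

**Theorem 2.** *For any class $\mathcal H$ of $\mathbb R^k$-valued functions, the following are equivalent.*

- *(a) The VC dimension $d$ is finite.*
- *(b) $\mathcal H$ is PAC learnable for every bounded quasiconvex loss.*
- *(c) $\mathcal H$ is PACC learnable for all $m$, $q$, and losses satisfying Assumption 1.*
- *(d) $\mathcal H$ is PACC learnable with zero objective and the single constraint (1).*

*Moreover, under (a) and Assumption 1, it suffices that*

$$N_i\ge\frac{C\,\Gamma}{\epsilon^2}\quad(i\le m),\qquad N_j\ge\frac{C\,\Gamma}{\epsilon}\quad(j>m),\tag{2}$$

*where $N=\sum_{i=0}^{m+q}N_i$ and $\Gamma=dk^2\log(2k)\log(2N)\log(2JN)+\log(1/\delta)$.*

*Proof.* See Appendix B. ∎

For fixed $k$, the bounds in (2) match the classical rates $d/\epsilon^2$ and $d/\epsilon$ of binary classification [20] up to logarithms. They do not depend on the shape of the convex sets, on how these sets vary with $y$, or on the perturbation sets. Outputs may be unbounded, losses may be discontinuous, and the constraints may have no slack.

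## 5 A Near-Optimal PACC Learning Algorithm

We now give a more direct learner whose dependence on $k$ is also near-optimal. It applies when the average losses are Lipschitz, as they are in [1].

**Assumption 2.** All functions in $\mathcal H$ take values in the unit ball. The losses $\ell_0,\dots,\ell_m$ are 1-Lipschitz on that ball, though not necessarily convex. Each pointwise loss is quasiconvex or is the worst-case version of a quasiconvex loss.

### 5.1 The Core of a Bagged Ensemble

A *requirement* $r$ is a set, possibly infinite, of pairs $(x,K)$ with $K\subseteq\mathbb R^k$ convex. A function $f$ *meets* $r$ if $f(x)\in K$ for all $(x,K)\in r$. Bounding a quasiconvex loss, or its worst-case version, on one sample is a requirement.

For each non-empty $\mathcal G\subseteq\mathcal H$, fix in advance a rule that maps finite sets of requirements to members of $\mathcal G$. The rule must return a function meeting all of them whenever $\mathcal G$ contains one. Given a list $r_1,\dots,r_n$, keep each entry independently with probability $1/2$ and apply the rule to the entries kept. The law of the result is the *bagged ensemble* $\mu_{\mathcal G}(r_1,\dots,r_n)$. It does not depend on the order of the list.

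For a finitely supported distribution $\mu$ on $\mathcal H$, let $\mu_x$ be the law of $h(x)$ when $h\sim\mu$. Define

$$\operatorname{Core}_\mu(x)=\bigcap\Big\{B\subseteq\mathbb R^k\text{ convex}:\ \mu_x(B)>1-\tfrac1{2k}\Big\}.\tag{3}$$

This is a Tukey depth region. We will show that the whole core lies inside a fresh constraint set with high probability, even when the individual members of the ensemble often violate the constraint. The learner can then pick a point of the core that keeps the other risks small.

### 5.2 A Projection PACC Learner

Draw $3n$ samples from each $\mathfrak D_j$, $j>m$. Let $r_t$ be the requirement that all $q$ pointwise constraints hold on their $t$-th samples. Let $\hat\rho_i(h,g)$ be the mean of $\|h(x)-g(x)\|$ over the sample from $\mathfrak D_i$, and put $\hat\rho=\max_{0\le i\le m}\hat\rho_i$.

> **Algorithm 1** (Projection PACC learner). Set $\eta=\epsilon/10$.
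>
> 1. Fix a smallest $\eta$-cover $\mathcal N\subseteq\mathcal H$ of $\mathcal H$ under $\hat\rho$.
> 2. Among the $h\in\mathcal H$ that meet $r_1,\dots,r_{2n}$ and have $\hat L_i(h)\le c_i+\eta$ for $1\le i\le m$, find $\hat h$ minimizing $\hat L_0$ to within $\eta$.
> 3. Pick $g\in\mathcal N$ with $\hat\rho(\hat h,g)\le\eta$, and let $\mathcal G_g=\{h\in\mathcal H:\hat\rho(h,g)\le\eta\}$.
> 4. For $n\le t<2n$, let $\mu_t=\mu_{\mathcal G_g}(r_1,\dots,r_t)$ and let $f_t(x)$ be the projection of $g(x)$ onto $\operatorname{Core}_{\mu_t}(x)$.
> 5. Return the $f_t$ that fails the fewest of $r_{2n+1},\dots,r_{3n}$.

**Theorem 3.** *Under Assumption 2, Algorithm 1 is a PACC learner provided that*

$$N_i\ge C\,\frac{d\log(2k)+\log\frac{m+1}{\delta}}{\epsilon^2}\quad(i\le m),\qquad n\ge C\,\frac{dk\log(2k)+d\log\frac{m+1}{\epsilon}+\log\frac1\delta}{\epsilon}.\tag{4}$$

*Proof.* See Appendix C. ∎

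Step 2 is the empirical constrained problem of [1] with slightly relaxed average constraints. The remaining steps repair its solution. The number $q$ of pointwise constraints does not appear in (4).

**Remark 1.** In the absence of worst-case losses, each $\mu_t$ may be replaced by $O\big(k^3+k^2\log\frac{q}{\epsilon\delta}\big)$ independent draws from it (Appendix C.3). We make no claim about the cost of the remaining steps.

### 5.3 The Price of a Pointwise Constraint

The factor $k$ in (4) is necessary, even for a polynomial model and without perturbations. Let $\gamma(t)=(t,t^2,\dots,t^k)/k$.

**Theorem 4.** *Let $k\ge40$, $p\ge1$, and $\mathcal X=\{1,\dots,p\}$. The class of functions $h_\theta(x)=\gamma(\theta_x)$, $\theta\in[0,1]^p$, takes values in the unit ball and has $p\le d\le Cp\log k$. For $\epsilon\le1/4$ and $\delta\le1/2$, every PACC learner for the constraint (1), proper or not, needs at least*

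$$\frac{pk}{240\,\epsilon}\ \ge\ \frac{dk}{C\epsilon\log k}$$

*samples.*

*Proof.* See Appendix D. ∎

Constraints can therefore make learning much more expensive. For $p=1$ and constant $\epsilon$ and $\delta$, this class is learned from $O(\log^2k)$ samples under any $[0,1]$-valued 1-Lipschitz loss. A single convex Lipschitz pointwise constraint raises the cost to $\Omega(k)$.

## 6 Limits of the Characterization

Our constraints are convex, or finite unions of convex pieces, and they restrict the output at one input at a time. Dropping either property breaks Theorem 2.

**Theorem 5.** *Neither of the following problems is PACC learnable, even improperly and with zero objective.*

- *(i) The constraint $\|\phi(x)\|=y$, for a certain bounded class of finite VC dimension with $k=2$.*
- *(ii) The constraint $(\phi(x),\phi(x'))\in K$, where the samples are triples $(x,x',K)$ with $K$ a convex polygon, for the class $h_\theta(x)=\theta^x$, $\theta\ge1$, $x\in\mathbb N$. Here even the stacked class $(x,x')\mapsto(h_\theta(x),h_\theta(x'))$ has VC dimension at most 4.*

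*Proof.* See Appendix E. ∎

Part (ii) separates invariance under a known involution, which Theorem 2 covers, from convex constraints on arbitrary pairs of inputs.

## 7 Conclusion

For requirements that are convex in the output, learnability under constraints is a property of the hypothesis class, and it is characterized by the VC dimension. Attaining it requires leaving the class unless the constraints are polyhedral, and a pointwise constraint costs a factor of the output dimension. Two questions remain open. We do not know whether the factor $k^2$ in Theorem 2 can be reduced to $k$ for average losses that are not Lipschitz. We also do not know whether projection onto the core has a substitute that is efficient for large $k$.

## Broader Impact

Theorem 1 shows that satisfying a safety or fairness constraint on every training sample need not generalize, even for a class of small complexity. Our positive results offer a remedy. They still permit violations on an $\epsilon$ fraction of the data and assume that the test and training distributions agree, so they are not worst-case safety certificates.

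## References

[1] L. F. O. Chamon and A. Ribeiro, "Probably approximately correct constrained learning," *NeurIPS*, 2020.

[2] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, 2023.

[3] I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro, "Everywhere learning: Artificial intelligence with pointwise constraints," arXiv:2606.01557, 2026.

[4] H. S. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[5] V. Raman, U. Subedi, and A. Tewari, "A characterization of multioutput learnability," arXiv:2301.02729, 2023.

[6] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, 2005.

[7] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 2008.

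[8] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, 2009.

[9] M. C. Campi, S. Garatti, and F. A. Ramponi, "A general scenario theory for nonconvex optimization and decision making," *IEEE Trans. Autom. Control*, 2018.

[10] O. Montasser, S. Hanneke, and N. Srebro, "VC classes are adversarially robustly learnable, but only improperly," *COLT*, 2019.

[11] O. Montasser, "Bagging robustly learns VC classes with linear sample complexity," arXiv:2608.13514, 2026.

[12] S. Hanneke and A. Shaeiri, "Adversarially robust PAC learning with optimal VC rates," arXiv:2609.24260, 2026.

[13] I. Attias and S. Hanneke, "Adversarially robust PAC learnability of real-valued functions," *ICML*, 2023.

[14] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," *FOCS*, 2023.

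[15] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *J. ACM*, 2016.

[16] O. David, S. Moran, and A. Yehudayoff, "Supervised learning through the lens of compression," *NeurIPS*, 2016.

[17] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[18] M. Kamp, M. Boley, O. Missura, and T. Gärtner, "Effective parallelisation for machine learning," *NeurIPS*, 2017.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[20] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[21] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, 1995.

[22] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

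[23] N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky, "Weak $\epsilon$-nets and interval chains," *J. ACM*, 2008.

[24] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

## A Proof of Theorem 1

We write $[n]=\{1,\dots,n\}$. By the Sauer–Shelah lemma [20], a class of VC dimension $d$ produces at most $\Phi(n)=\sum_{l\le d}\binom nl$ patterns on $n$ input–halfspace pairs, and $\Phi(n)\le(en/d)^d$ for $n\ge d$.

**Sufficiency.** If each $K_y$ is an intersection of at most $w$ halfspaces, there are at most $\Phi(wn)$ violation patterns on $n$ samples. The violation indicators thus form a binary class of finite VC dimension. Returning any member of $\mathcal H$ that satisfies the sampled constraints is then a PACC learner [20].

**Necessity: a configuration of points.** Suppose that no such $w$ exists. We claim that for every $M$ there are a label $y_M$ and points

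$$u^M_1,\dots,u^M_M\in K_{y_M},\qquad v^M_1,\dots,v^M_M\notin K_{y_M},$$

such that each closed halfspace separates $u^M_t$ from $v^M_t$ for at most $k$ indices $t$.

Choose $K=K_{y_M}$ that is not an intersection of at most $2^M+2k$ halfspaces. Let $A$ be its affine hull and $k'\ge1$ the dimension of $A$. Greedily pick points of the relative boundary of $K$, each outside the affine hull of any $k'$ or fewer earlier points.

Suppose this process stops before reaching $M$ points. Then at most $2^M$ hyperplanes of $A$ cover the relative boundary. Each open cell of their arrangement is connected and misses that boundary, so it lies inside or outside $K$. Hence $K$ is the union of the closures of some cells. A convex finite union of polyhedra is a polyhedron, and each facet of $K$ lies in one of the hyperplanes. So $K$ is cut out of $A$ by at most $2^M$ halfspaces, and $A$ is an intersection of at most $2k$ halfspaces. This contradicts the choice of $K$.

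We thus obtain relative boundary points $u_1^M,\dots,u_M^M$, any $k'+1$ of which are affinely independent. Choose $v^M_t\in A\setminus K$ so close to $u^M_t$ that this independence persists for any choice of points from the segments $[u^M_t,v^M_t]$. A hyperplane of $A$ then meets at most $k'$ of these segments, which proves the claim.

**Necessity: the class.** Let the inputs be the pairs $(M,S)$ with $S\subseteq[M]$. For $t\in[M]$, define

$$h_{M,t}(M',S)=\begin{cases}u^M_t,&M'=M,\ t\in S,\\ v^M_t,&M'=M,\ t\notin S,\\ v^{M'}_1,&M'\ne M.\end{cases}\tag{5}$$

Fix $n$ input–halfspace pairs. All functions whose $M$ does not occur among these inputs give the same pattern. Now fix one of the at most $n$ values of $M$ that do occur. For all but $kn$ indices $t$, the pattern of $h_{M,t}$ is determined by which of the halfspaces contain $u^M_t$, and there are at most $(n+1)^k$ possibilities for this. The total number of patterns is at most $1+n\big(kn+(n+1)^k\big)$, so the VC dimension is finite.

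Let $\mathfrak D^t$ be the law of $((M,S),y_M)$, where $S$ is uniform among the subsets of $[M]$ that contain $t$. The function $h_{M,t}$ is feasible. Every other member of the class violates the constraint with probability at least $1/2$. The law of $N$ samples from $\mathfrak D^t$ has density at most $2^N$ with respect to the law in which the sets $S$ are uniform among all subsets. Hence any proper learner satisfies

$$\sum_{t=1}^M\Pr_{\mathfrak D^t}[\text{the output is }h_{M,t}]\le2^N .$$

For $M>2^{N+1}$, some $t$ has success probability below $1/2$. ∎

## B Proof of Theorem 2

We first establish two properties of cores. We then use them to compress any feasible solution, deduce the bounds (2), and finally prove the converse implications.

### B.1 Cores and exposure

Define the *exposure* of $\mu$ to a requirement $r$ as

$$a(\mu,r)=\sup\big\{\mu_x(Q):\ (x,K)\in r,\ Q\text{ convex},\ Q\cap K=\emptyset\big\},$$

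with $\sup\emptyset=0$. As a supremum of linear functions, it is convex in $\mu$.

**Lemma 1.** *Let $\mu$ be finitely supported.*

*(i) $\operatorname{Core}_\mu(x)$ is a non-empty polytope inside the convex hull of the support of $\mu_x$. For every $v\in\mathbb R^k$,*

$$\operatorname{dist}\big(v,\operatorname{Core}_\mu(x)\big)\le2\,\mathbb E_{h\sim\mu}\|h(x)-v\|.$$

*(ii) If $a(\mu,r)<1/(2k)$, then $\operatorname{Core}_\mu(x)\subseteq K$ for all $(x,K)\in r$.*

*Proof.* (i) In (3) it suffices to use convex hulls of subsets of the support. These form a finite family of polytopes, each of which misses mass less than $1/(2k)$. Add the closed ball around $v$ of radius $2\,\mathbb E\|h(x)-v\|$, which misses mass at most $1/2$ by Markov's inequality. Any $k+1$ of these sets together miss mass less than $1$, so they intersect. By Helly's theorem [17], all of them intersect.

(ii) Let $u\notin K$. There is a convex set $Q\ni u$ that is disjoint from $K$ and has a convex complement. This follows by induction on the dimension. If $K$ is empty, take the whole space. Otherwise, take a hyperplane through $u$ that has $K$ in one of its closed sides. Let $Q$ be the opposite open side together with the set given by induction inside the hyperplane.

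Since $\mu_x(Q)<1/(2k)$, the complement of $Q$ appears in (3). Hence $u\notin\operatorname{Core}_\mu(x)$. ∎

Let $s$ be the least positive integer such that $2\log_2\Phi(n)\le n/(8k)$ for all $n\ge s$. The bound on $\Phi$ gives

$$s\le Cdk\log(2k).\tag{6}$$

**Lemma 2.** *Suppose that some member of $\mathcal G$ meets $r_1,\dots,r_n$. Let $a_i$ be the exposure to $r_i$ of the bagged ensemble of the list with $r_i$ removed. For every $A\subseteq[n]$ with $|A|\ge s$, the mean of $a_i$ over $A$ is at most $1/(8k)$. In particular, fewer than $s$ indices have $a_i\ge1/(4k)$.*

*Proof.* For $T\subseteq[n]$, let $h_T$ be the function that the rule assigns to $\{r_i:i\in T\}$. Let $A'=\{i\in A:a_i>0\}$. For $i\in A'$, the supremum defining $a_i$ ranges over finitely many values. It is therefore attained by some $(x_i,K_i)\in r_i$ and some convex $Q_i$ disjoint from $K_i$.

Among the finitely many points $h_T(x_i)$, those in $Q_i$ and those in $K_i$ have disjoint convex hulls. Choose a closed halfspace $P_i$ that contains all of the former and none of the latter. Put

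$$W(T)=\{i\in A':h_T(x_i)\in P_i\}.$$

The set $W(T)$ takes at most $\Phi(|A|)$ values. It is disjoint from $T$, because $h_T(x_i)\in K_i$ for $i\in T$. For uniformly random $T$, summing over the possible values $W$ gives

$$\mathbb E\,2^{|W(T)|}\le\sum_W2^{|W|}\Pr[T\cap W=\emptyset]\le\Phi(|A|).$$

By Jensen's inequality, $\mathbb E|W(T)|\le\log_2\Phi(|A|)$. On the other hand, conditioning on $i\notin T$ shows that $\Pr[i\in W(T)]\ge a_i/2$. Therefore $\sum_{i\in A}a_i\le2\log_2\Phi(|A|)\le|A|/(8k)$. ∎

### B.2 The compression

Assume (a) and Assumption 1, and let $\eta=\epsilon/4$. Assign *levels* to the $N$ samples as follows. A sample from $\mathfrak D_i$, $i\le m$, has the levels $\eta,2\eta,\dots,\lceil1/\eta\rceil\eta$. A sample from $\mathfrak D_j$, $j>m$, has the single level $c_j$.

By Assumption 1, each sample and level determine $J$ requirements, possibly repeated, such that a function has loss at most that level if and only if it meets one of them. A *tag* consists of a sample position, a level, and an index in $[J]$, so it names a requirement. There are at most $2JN/\eta$ tags.

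A *code* consists of $R=\lceil24k\ln(2N)\rceil$ lists of $s$ tags each. To decode it, form the bagged ensemble of each list with $\mathcal G=\mathcal H$ and let $\mu$ be the average of these $R$ ensembles. The decoded function maps $x$ to the point of least norm in $\operatorname{Core}_\mu(x)$. It depends on at most $\kappa=Rs$ samples, whose positions are fixed by the code.

**Proposition 1.** *Let $h\in\mathcal H$ satisfy all sampled pointwise constraints. Then some decoded function also satisfies them, and its loss on every other sample exceeds that of $h$ by at most $\eta$.*

*Proof.* For the sample in position $l$, take the smallest level that is at least the loss of $h$, and a requirement $r_l$ of that level which $h$ meets. It suffices to find a decoded function that meets $r_1,\dots,r_N$.

Let $\lambda$ be any distribution on $[N]$, and draw $l_1,\dots,l_{s+1}$ independently from it. Lemma 2 and exchangeability give

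$$\mathbb E\,a\big(\mu_{\mathcal H}(r_{l_1},\dots,r_{l_s}),\,r_{l_{s+1}}\big)\le\frac1{8k}.$$

Apply the minimax theorem to the finite game between lists in $[N]^s$ and positions in $[N]$. It yields a distribution on lists under which the expected exposure to every $r_l$ is at most $1/(8k)$.

Draw $R$ independent lists from this distribution. By Chernoff's bound, their mean exposure to a given $r_l$ exceeds $1/(4k)$ with probability at most $e^{-R/(24k)}\le1/(2N)$. So for some choice of the lists, this happens for no $l$. By convexity, the averaged ensemble then has exposure at most $1/(4k)$ to every $r_l$, and Lemma 1(ii) applies. ∎

### B.3 The PACC solution

The learner considers the decoded functions that satisfy all sampled pointwise constraints and have $\hat L_i\le c_i+2\eta$ for $1\le i\le m$. Among them, it returns one that minimizes $\hat L_0$.

Fix a code and condition on the samples that it names. By (2) and (6), $N_i\ge2\kappa/\eta$ for $i\le m$ and $N_j\ge2\kappa$ for $j>m$. Discarding the named samples thus changes each $\hat L_i$ by at most $\eta/2$ and leaves at least half of every sample set. The remaining samples are independent of the decoded function $f$. Hence

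$$\Pr\big[|L_i(f)-\hat L_i(f)|>\eta\big]\le2e^{-N_i\eta^2/4}$$

by Hoeffding's inequality, and

$$\Pr\big[V_j(f)>\eta\text{ and }f\text{ satisfies all samples from }\mathfrak D_j\big]\le e^{-N_j\eta/2}.$$

Condition (2) implies $N\ge1/\eta$ and $N\ge m+q+1$. The logarithm of the number of codes is therefore at most

$$\kappa\log(2JN/\eta)\le Cdk^2\log(2k)\log(2N)\log(2JN).$$

By a union bound over codes and distributions, none of the above events occurs, with probability at least $1-\delta/2$.

Fix a feasible $h^\star$ with $L_0(h^\star)\le P^\star+\eta$. It satisfies the sampled pointwise constraints almost surely. With probability at least $1-\delta/2$, it also has $\hat L_i(h^\star)\le L_i(h^\star)+\eta$ for all $i\le m$. Proposition 1 then provides an admissible decoded function with $\hat L_0\le P^\star+3\eta$. The output therefore has $L_0\le P^\star+4\eta$, $L_i\le c_i+3\eta$, and $V_j\le\eta$. This proves that (a) implies (c), with the bounds (2).

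### B.4 Necessity of finite VC dimension

Both (b) and (d) are special cases of (c). It remains to show that each of them fails when $d=\infty$.

Let $2^n$ functions shatter the pairs $(x_i,P_i)$, $i\in[n]$. At $x_i$, their values inside and outside $P_i$ form two finite sets with disjoint convex hulls. Enclose these in disjoint rational polytopes $K_i^1$ and $K_i^0$. For $\sigma\in\{0,1\}^n$, draw $i$ uniformly and present the sample $(x_i,K_i^{\sigma_i})$. Some member of $\mathcal H$ satisfies all these constraints.

Let $\sigma$ be uniform, and give the learner at most $n/2$ samples together with their indices $i$. For an unseen $i$, the value $f(x_i)$ is independent of $\sigma_i$ and lies in at most one of the two polytopes. The expected violation probability is thus at least $1/4$, which rules out $\epsilon=\delta=1/10$. Since $n$ is arbitrary, (d) fails. The same argument with the quasiconvex loss $\mathbb I[u\notin K_y]$ shows that (b) fails. ∎

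## C Proof of Theorem 3

### C.1 The average losses

Let $\rho_i(h,g)=\mathbb E_{\mathfrak D_i}\|h(x)-g(x)\|$.

**Lemma 3.** *Let $\mathcal H$ take values in the unit ball. For any finitely supported distribution on $\mathcal X$ and any $0<\alpha\le1$, the class has an $\alpha$-cover of size at most $(Ck/\alpha)^d$ under the distance $\mathbb E\|h(x)-g(x)\|$. Moreover, under Assumption 2 and (4), with probability at least $1-\delta/3$,*

$$|L_i(h)-\hat L_i(h)|\le\eta\quad\text{and}\quad|\rho_i(h,g)-\hat\rho_i(h,g)|\le\eta\qquad\text{for all }h,g\in\mathcal H,\ i\le m.\tag{7}$$

*Proof.* Draw $x$, a uniform coordinate $l\in[k]$, and a uniform threshold $t\in[-1,1]$. The halfspace $\{u:u_l\le t\}$ separates $h(x)$ from $g(x)$ with probability at least $\mathbb E\|h(x)-g(x)\|/(2k)$. Haussler's theorem [21] states that a $\beta$-separated family in a set system of VC dimension $d$ has at most $e(d+1)(2e/\beta)^d$ members. Taking $\beta=\alpha/(2k)$ gives the cover.

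The losses and the functions $\|h(x)-g(x)\|$ take values in $[0,2]$ and are Lipschitz in the outputs. Their empirical $L_2$ covering numbers at radius $\alpha$ are therefore at most $(Ck/\alpha^2)^{2d}$. By symmetrization and Dudley's entropy bound [22], the expected uniform deviations are at most $C\sqrt{d\log(2k)/N_i}$. McDiarmid's inequality and a union bound over $i$ give (7). ∎

Apply the first part to the uniform mixture of the $m+1$ empirical distributions, with $\alpha=\eta/(m+1)$. This gives

$$\log|\mathcal N|\le d\log\big(Ck(m+1)/\eta\big).\tag{8}$$

Assume (7), and fix a feasible $h^\star$ with $L_0(h^\star)\le P^\star+\eta$. Almost surely, $h^\star$ is admissible in step 2. Hence $\hat h$ exists and satisfies $L_0(\hat h)\le P^\star+4\eta$ and $L_i(\hat h)\le c_i+2\eta$ for $1\le i\le m$.

Every $h\in\mathcal G_g$, including $\hat h$, has $\rho_i(h,g)\le2\eta$. By Lemma 1(i), each $f_t$ takes values in the unit ball and

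$$\rho_i(f_t,g)\le2\,\mathbb E_{h\sim\mu_t}\rho_i(h,g)\le4\eta .$$

Thus $\rho_i(f_t,\hat h)\le6\eta$. By Lipschitz continuity, every $f_t$ has $L_0(f_t)\le P^\star+10\eta$ and $L_i(f_t)\le c_i+8\eta$.

### C.2 The pointwise constraints

**Proposition 2.** *Fix $\mathcal G$ and let $r,r_1,\dots,r_{2n}$ be i.i.d. requirements. Put $\mu_t=\mu_{\mathcal G}(r_1,\dots,r_t)$ and $e_t=\Pr_r[a(\mu_t,r)\ge1/(4k)]$. With probability at least $1-\delta'$, either no member of $\mathcal G$ meets $r_1,\dots,r_{2n}$, or*

$$\min_{n\le t<2n}e_t\le\frac{2s+4\ln(1/\delta')}{n}.$$

*Proof.* For $n<t\le2n$, let $\xi_t=\mathbb I[a(\mu_{t-1},r_t)\ge1/(4k)]$. Let $\xi'_t=\xi_t$ if some member of $\mathcal G$ meets $r_1,\dots,r_t$, and let $\xi'_t=0$ otherwise. All sums below are over $n<t\le2n$.

Condition on the multiset $\{r_1,\dots,r_t\}$ and on $r_{t+1},\dots,r_{2n}$. This determines $\xi'_{t+1},\dots,\xi'_{2n}$, while $r_t$ is uniform in the multiset. By Lemma 2, the conditional mean of $\xi'_t$ is at most $s/n$. Applying this successively for $t=n+1,\dots,2n$ gives

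$$\mathbb E\,2^{\sum\xi'_t}\le(1+s/n)^n\le e^s.$$

In the forward direction, $\mathbb E[2^{-\xi_t}\mid r_1,\dots,r_{t-1}]=1-e_{t-1}/2\le\exp(-e_{t-1}/2)$, so

$$\mathbb E\Big[2^{-\sum\xi_t}\exp\Big(\tfrac12\sum e_{t-1}\Big)\Big]\le1 .$$

Let $\mathcal E$ be the event that some member of $\mathcal G$ meets all $2n$ requirements. On $\mathcal E$ we have $\xi_t=\xi'_t$ for all $t$. The Cauchy–Schwarz inequality now yields $\mathbb E\big[\mathbb I_{\mathcal E}\exp(\frac14\sum e_{t-1})\big]\le e^{s/2}$, and Markov's inequality completes the proof. ∎

The cover $\mathcal N$ and the sets $\mathcal G_g$, $g\in\mathcal N$, are independent of the requirements. Apply Proposition 2 to each of these sets with $\delta'=\delta/(3|\mathcal N|)$. The set selected in step 3 contains $\hat h$, which meets $r_1,\dots,r_{2n}$. By (4), (6), and (8), some $t$ therefore has $e_t\le\eta$, except with probability $\delta/3$.

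Let $V(f)$ be the probability that $f$ fails a fresh requirement, so that $V_j(f)\le V(f)$ for all $j$. By Lemma 1(ii), $V(f_t)\le e_t$.

The last $n$ requirements are independent of the candidates $f_t$. By Chernoff's bound, except with probability $ne^{-n\eta/3}\le\delta/3$, each candidate with $V\le\eta$ fails at most $2\eta n$ of them and each candidate with $V>4\eta$ fails more. The output thus has $V\le4\eta$. Together with Appendix C.1, this proves the theorem. ∎

### C.3 Proof of Remark 1

Replace each $\mu_t$ by the empirical law $\hat\mu_t$ of $Ck^2(k+\log(1/\beta))$ independent draws, where $\beta=\eta\delta/q$. Appendix C.1 is unaffected, since $\hat\mu_t$ is supported on $\mathcal G_g$.

The proof of Lemma 1(ii) uses only convex sets with convex complements. By Radon's theorem these sets have VC dimension at most $k+1$. So for fixed $t$ and $x$, their masses under $(\mu_t)_x$ and $(\hat\mu_t)_x$ differ uniformly by less than $1/(4k)$, except with probability $\beta$.

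A requirement involves $q$ inputs. By Markov's inequality, for the index $t$ with $e_t\le\eta$ we get $V(f_t)\le2\eta$, except with probability $\delta$. The rest of the proof is unchanged after rescaling $\epsilon$ and $\delta$ by constants. ∎

## D Proof of Theorem 4

**The VC dimension.** The $p$ inputs can be shattered, so $d\ge p$. Conversely, membership of $\gamma(t)$ in a halfspace is decided by the sign of a polynomial of degree at most $k$. Hence $n_x$ halfspaces at the input $x$ produce at most $2kn_x+1$ patterns. If $n=\sum_xn_x$ pairs are shattered, then $2^n\le(2kn/p+1)^p$, which gives $n\le Cp\log k$.

**A geometric lemma.** As in the study of weak $\epsilon$-nets [23], we relate convex hulls on the moment curve to intervals. Identify the leaves of a complete binary tree of depth $k$, from left to right, with an increasing sequence $\Theta$ of rationals in $[0,1]$. Let $I_v$ be the set of leaves below the node $v$. Say that $u\in\mathbb R^k$ *needs* $v$ if

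$$u\notin\operatorname{conv}\gamma(\Theta\setminus I_v).$$

The root is always needed, and so is every ancestor of a needed node. Put $b=\lceil k/2\rceil\ge20$.

**Lemma 4.** *Every $u\in\mathbb R^k$ needs at least $b$ nodes other than the root.*

*Proof.* Split $\Theta$ into consecutive non-empty blocks $I_1,\dots,I_w$, where $w\ge2$ and $2w-3\le k$. We first show that

$$\bigcap_{j=1}^w\operatorname{conv}\gamma(\Theta\setminus I_j)=\emptyset.\tag{9}$$

Choose $\alpha_j$ strictly between $I_j$ and $I_{j+1}$. Define the polynomials

$$W(t)=\prod_{j<w}(t-\alpha_j)^2,\qquad g_j(t)=\frac{W(t)}{t-\alpha_j}\quad(1\le j<w),\qquad g_0=g_w=0.$$

Each $g_j-g_{j-1}$ has degree at most $2w-3\le k$ and is positive on $\Theta\setminus I_j$. For $j=1$ and $j=w$ this is immediate. For the other $j$ it follows from

$$g_j(t)-g_{j-1}(t)=\frac{W(t)\,(\alpha_j-\alpha_{j-1})}{(t-\alpha_j)(t-\alpha_{j-1})}.$$

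Write $g_j-g_{j-1}=A_j\circ\gamma$ with $A_j$ affine on $\mathbb R^k$. Then $\sum_jA_j=0$, while $A_j>0$ on the $j$-th hull. This proves (9).

If $u$ needs a leaf, then it needs all $k$ non-root nodes on the path to that leaf. Otherwise, suppose that $u$ needs exactly $b'$ non-root nodes. The $b'+1$ needed nodes have $b'+2$ children that are not needed, and the sets $I_v$ of these children partition $\Theta$. The point $u$ lies in all the corresponding hulls. So (9) forces $2(b'+2)-3>k$, that is, $b'\ge b$. ∎

Let $E(u)$ consist of $b$ needed non-root nodes of least depth. It contains every non-root ancestor of each of its elements.

**The distributions.** Let $\tau=4\epsilon/b$. Under a reference law, $x$ is uniform in $[p]$ and a random set $Z$ contains each non-root node independently with probability $\tau$. For $\theta\in\Theta^p$, let $\mathfrak D^\theta$ be this law conditioned on $Z$ avoiding the path to $\theta_x$. The input $x$ remains uniform. The constraint set attached to $(x,Z)$ is

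$$K=\operatorname{conv}\gamma\Big(\Theta\setminus\bigcup_{v\in Z}I_v\Big).$$

Under $\mathfrak D^\theta$, this is a rational polytope containing $\gamma(\theta_x)$, so $h_\theta$ is feasible. We let the learner observe $(x,Z)$, which can only help it, and we let it act arbitrarily when some $K$ is empty. The law of $N$ samples from $\mathfrak D^\theta$ has density at most

$$(1-\tau)^{-kN}\le e^{2\tau kN}\le e^{16\epsilon N}\tag{10}$$

with respect to the reference law.

**A fixed function solves few problems.** Fix $f$, and let $o_x$ be the number of nodes of $E(f(x))$ on the path to $\theta_x$. Whenever $Z$ meets $E(f(x))$, we have $f(x)\notin K$. Since $\tau b\le1$, the violation probability of $f$ under $\mathfrak D^\theta$ is at least

$$\frac1p\sum_x\big[1-(1-\tau)^{b-o_x}\big]\ge\frac{\tau}{2p}\sum_x(b-o_x).$$

So if $f$ is an $\epsilon$-solution, then $\sum_xo_x\ge pb/2$.

Now let $\theta$ be uniform in $\Theta^p$, so that the $o_x$ are independent. If $o_x\ge1$, the path node of depth $o_x$ belongs to $E(f(x))$. Therefore

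$$\mathbb E\,2^{o_x}\le1+\sum_{v\in E(f(x))}2^{\operatorname{depth}(v)}\Pr[\theta_x\in I_v]=1+b\le2^{b/4}.$$

By Markov's inequality, $f$ is an $\epsilon$-solution for at most a fraction $2^{-pb/4}\le2^{-pk/8}$ of all $\theta$.

Combining this with (10), the success probability of any learner, averaged over $\theta$, is at most $e^{16\epsilon N}2^{-pk/8}$. For this to reach $1/2$ we need $16\epsilon N\ge(pk/8-1)\ln2\ge(pk/10)\ln2$. Hence $N\ge pk/(240\epsilon)$. ∎

## E Proof of Theorem 5

**Non-convex constraints.** Use the class (5) for the unit disk. Take the $u^M_t$ on the unit circle and $v^M_t=(1+\beta_M)u^M_t$, with $\beta_M\in(0,1)$ small enough. By Appendix A, this class has finite VC dimension.

Let $M=2^n$, identify $[M]$ with $\{0,1\}^n$, and let $S_i=\{t:t_i=1\}$. Then $\|h_{M,t}(M,S_i)\|$ equals $1$ if $t_i=1$ and $1+\beta_M$ otherwise. The argument of Appendix B.4 now applies, with two disjoint circles in place of the two disjoint polytopes.

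**Constraints on two inputs.** By Descartes' rule of signs, a non-zero polynomial with at most three terms has at most two positive roots. The stacked class thus has at most $4n+1$ patterns on $n$ input–halfspace pairs, so its VC dimension is at most 4.

Fix a sample size $N$ and integers $M,D\ge1$. Let $\theta_1=4$ and $\theta_{l+1}=\theta_l^{2^{D+1}}$, so that $\theta_{l+1}>2\theta_l^{2^D}$. Draw a uniform level in $\{0,\dots,D-1\}$ and a uniform dyadic block of $[2^D]$ at that level. Draw $x$ and $x'$ independently and uniformly from the left and right halves of the block. For a target $t\in[M]$, draw a uniform subset $S\subseteq[M]$ containing $t$, and set

$$K=\operatorname{conv}\{(\theta_l^x,\theta_l^{x'}):l\in S\}.$$

Then $h_{\theta_t}$ is feasible.

Given any $f:\mathbb N\to\mathbb R$, color each input by $\chi(x)=|\{l\in[M]:\theta_l^x\le f(x)\}|$. Suppose that $(f(x),f(x'))\in K$, and write this point as a convex combination indexed by $S$. The power mean inequality gives $f(x')^{1/x'}\ge f(x)^{1/x}\ge\theta_1$. Hence $\chi(x')\ge\chi(x)\ge1$.

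If moreover $\chi(x)=\chi(x')=j$, then $S$ meets $\{j,j+1\}$. Indeed, suppose it does not. The indices below $j$ contribute at most $\theta_j^x/2$ to $f(x)\ge\theta_j^x$, so the indices above $j+1$ contribute at least $1/2$. Since $x'>x$, this gives $f(x')\ge\theta_{j+2}/2>\theta_{j+1}^{x'}$, contradicting $\chi(x')=j$.

The set $S$ avoids $\{j,j+1\}$ with probability at least $1/4$ unless $t$ is one of these indices. The violation probability therefore satisfies

$$V(f)\ge\tfrac14\Big(\Pr[\chi(x')\le\chi(x)]-\Pr\big[t\in\{\chi(x),\chi(x)+1\}\big]\Big).\tag{11}$$

We bound the first probability by a standard multiscale argument (cf. [24]). Let $\pi_0,\dots,\pi_D$ be the color distributions of the nested dyadic blocks that contain a uniform input. They form a martingale in the simplex, so $\sum_l\mathbb E\|\pi_{l+1}-\pi_l\|^2\le1$. The total variation distance between the color distributions of the two halves of a level-$l$ block is $\|\pi_{l+1}-\pi_l\|_1$. By the Cauchy–Schwarz inequality, its mean over levels and blocks is at most $\sqrt{(M+1)/D}$. Of two independent draws from one distribution, the second is at most the first with probability at least $1/2$. Hence

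$$\Pr[\chi(x')\le\chi(x)]\ge\tfrac12-\sqrt{(M+1)/D}.$$

For the second probability, let $t$ be uniform and let $f$ be the learner's output. As in Appendix A, the sample law has density at most $2^N$ with respect to a law that does not depend on $t$. The expectation of the second probability in (11) is therefore at most $2^{N+1}/M$.

Taking $M$ large, and then $D$ large, gives $\mathbb E\,V(f)\ge1/9$. This rules out $\epsilon=\delta=1/20$ for every sample size $N$. ∎
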